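# NEARLY TIGHT BOUNDS FOR LOCALLY PRIVATE INDEPENDENT SETS IN SPARSE GRAPHS WITH UNLIMITED INTERACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the billboard model, Boppana's random-priority rule approximates maximum independent set within a factor $O(\Delta)$ on graphs of maximum degree $\Delta$, at no privacy cost. We study how far pure local edge privacy allows this ratio to be improved. For fixed $\varepsilon>0$ and sufficiently large $\Delta\le n^{1/80}$, we prove that every $\varepsilon$-local edge-private protocol whose users always decode an independent set has ratio $\Omega_\varepsilon(\sqrt\Delta)$. The bound is unconditional and permits any number of rounds. We match it up to a polylogarithmic factor in $n$: for $\varepsilon\le1$, an interactive protocol with an exponential-time curator has ratio $O(\varepsilon^{-1}\sqrt\Delta\log^{11}n)$. For noninteractive protocols, we prove an $\Omega_\varepsilon(\Delta)$ lower bound in the same range of degrees, so Boppana's rule is optimal there up to a constant factor. We give corresponding bounds for publicly released sets with defects.

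## 1 INTRODUCTION

Under local edge differential privacy, each vertex of a graph is a user who knows its own neighbours. Everything the users say must conceal the presence of any single edge (Imola et al., 2021; Eden et al., 2025). A set that is published under this constraint and is always independent has at most one vertex (Gupta et al., 2010).

Anonymous (2027) studies two ways around this obstacle. In the *billboard model*, each user decides privately whether to join, and Boppana's rule gives an $O(\Delta)$ approximation. Alternatively, the set is published but may contain edges, called *defects*. That work considers noninteractive protocols. Its evidence that Boppana's rule is nearly optimal is the conditional hardness theorem of Chan (2013), which concerns running time. Its privacy lower bound, $\Omega(n/r^2)$ defects at ratio $r$, does not grow with the degree and holds even with a trusted curator.

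These results leave open what local privacy itself costs. We determine the exponent of $\Delta$ for fixed $\varepsilon$ and $\Delta=n^c$, where $0<c\le1/80$. It is $1$ without interaction and $1/2$ with unlimited interaction.

### 1.1 Our contributions

**A lower bound for unlimited interaction.** For fixed $\varepsilon$ and sufficiently large $\Delta\le n^{1/80}$, every always-valid, purely private local billboard protocol has ratio $\Omega_\varepsilon(\sqrt\Delta)$ (Theorem 4.2). A trusted curator achieves $O_\varepsilon(\log\Delta)$, so locality has an exponential cost that interaction cannot remove. We prove this by showing that the transcript reveals almost nothing about whether a vertex belongs to a planted independent set of size $\Theta(n/\sqrt\Delta)$, even to an observer who knows the rest of the instance.

**A nearly matching protocol.** For $\varepsilon\le1$ and every public degree bound $\Delta$, we obtain ratio $O(\varepsilon^{-1}\sqrt\Delta\log^{11}n)$ in $O(\log^6n)$ rounds under pure privacy (Section 3). The curator uses exhaustive search.

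**Optimality of Boppana's rule without interaction.** In the range of our first lower bound, noninteractive protocols have ratio $\Omega_\varepsilon(\Delta)$, regardless of running time.

**Released sets with defects.** Suppose a released set has ratio $r\le\Delta^8$ and $\vartheta$ expected defects per expected selected vertex. In the same range, $r\vartheta=\Omega_\varepsilon(\sqrt\Delta)$, and $r\vartheta=\Omega_\varepsilon(\Delta)$ without interaction. Our protocol matches the first bound up to logarithmic factors once $r\ge2\lceil\log_2n\rceil+2$. Uniform sampling matches the second.

### 1.2 Related work

**Implicit solutions.** Gupta et al. (2010) represent private vertex covers by orientations. Dinitz et al. (2025) characterize always-valid local decoders for matchings, and our treatment of decoders is similar in spirit. Kamath et al. (2026) study independent set with a central encoder and a decoder that sees the whole graph. They use the exponential mechanism and prove constant-factor lower bounds.

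**Interactive lower bounds.** Eden et al. (2025) and Chen and Peng (2026) prove lower bounds for subgraph counting under arbitrary interaction. Both reduce from ordinary local privacy by placing private bits on a matching. In our instances all edges are private, and each user shares its input with $\Theta(\Delta)$ others, so we analyze the posterior directly.

**Mean-field equations.** We use the method of Chatterjee (2007), which derives mean-field equations from exchangeable pairs without a mixing assumption. Our equations are of belief-propagation type. The planted size $n/\sqrt\Delta$ is the scale of the Kesten–Stigum threshold, a conjectured computational barrier in block models (Decelle et al., 2011).

**Private matrix approximation.** Our protocol combines the noisy power method (Hardt and Price, 2014) with iterative refinement of a public estimate (Gupta et al., 2012). Chen and Peng (2026) fit a public matrix $P$ to sketches with $O(\Delta\log n)$ columns to control $\|(A-P)A\|_F$, and they replace Gaussian releases by purely private ones. We use both ideas, with self-contained proofs, to control the spectral norm on large vertex subsets.

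## 2 PRELIMINARIES

### 2.1 Notations

The input $G$ has public vertex set $V$, with $|V|=n$, adjacency matrix $A$, and independence number $\alpha(G)$. User $v$ holds its neighbour set $a_v$. We write $e(S)$ for the number of edges inside $S$, and $\mathcal G_\Delta$ for the graphs of maximum degree at most $\Delta$. The principal submatrix of $M$ on $U$ is $M_U$. The spectral, Frobenius and Schatten-$q$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$.

### 2.2 Differential privacy

**Definition 2.1 (Interactive local edge privacy).** A protocol produces a public transcript $\tau$, one message at a time, and halts almost surely. The current transcript determines whether it halts and, if not, who speaks next. The law of a user's message depends only on the transcript and that user's neighbour set. The curator may post random coins. The protocol is *$\varepsilon$-LEDP* if adding or removing an edge of any graph changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$.

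Retained private coins add no power to generate transcripts, since a user can resample them given its input and the transcript. For continuous messages, probabilities below should be read as densities. A protocol is *noninteractive* if each user sends one message, using a randomizer that is fixed in advance and is $\varepsilon$-private under a one-bit change of its input.

**Definition 2.2 (Utility).** In a *billboard protocol*, each user decides from $(a_v,\tau)$ whether to join $S$. It has ratio $r$ if, on every $G\in\mathcal G_\Delta$, the set $S$ is independent almost surely and $\mathbb E|S|\ge\alpha(G)/r$. A protocol *releases an $(r,\vartheta)$-solution* if $S$ is a function of $\tau$ and, on every $G\in\mathcal G_\Delta$,
$$\mathbb E|S|\ge\alpha(G)/r,\qquad \mathbb E\,e(S)\le\vartheta\,\mathbb E|S|.$$

### 2.3 Boppana's algorithm

Given a public set $S$, the curator posts a random ordering of $S$. A vertex of $S$ joins if it comes before all its neighbours in $S$. The result is independent and has expected size at least $|S|^2/(|S|+2e(S))$. For $S=V$, the ratio is $(\Delta+1)/2$ (Boppana et al., 2018).

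## 3 AN INTERACTIVE LOCALLY PRIVATE PROTOCOL

Throughout this section, $n$ is sufficiently large, $1\le\Delta\le n$ is public, and $0<\varepsilon\le1$. Users release sums of public vectors, with the following noise.

**Lemma 3.1 (Purely private, nearly Gaussian noise).** *Let $x_u\in\mathbb R^T$, $u\in V$, have norm at most $B$, and let $\sigma\ge10B\sqrt{\log n}/\varepsilon'$. There is a random vector $z$, within total variation distance $n^{-40}$ of $N(0,\sigma^2I)$, such that $a\mapsto\sum_{u\in a}x_u+z$ is $\varepsilon'$-private under a one-element change of $a$.*

The proof is in Appendix A.1. Choose a large absolute constant $C_1$, then a large absolute constant $C_2$, and set
$$\ell=\lceil\log_2n\rceil,\quad q=2\ell,\quad \eta=\frac1{128q^2},\quad Q=\Big\lceil\frac{4\log(2n)}{\eta}\Big\rceil,$$
$$K=4\ell^2Q,\quad T=\lceil C_1\Delta\log n\rceil,\quad \lambda=C_2\varepsilon^{-1}\sqrt\Delta\,\ell^{10}.$$

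The curator maintains a set $U$, a symmetric matrix $P$, and a number $\Lambda$. Write $N=|U|$, $\rho=N^{-1/\ell}\in[1/2,1]$, and $M=(A-P)_U/\Lambda$. Given public sets $U=U_0\supseteq U_1\supseteq\cdots$ with coordinate projections $\Pi_i$, a *run of length $j$* starts from a public standard Gaussian matrix $X_0\in\mathbb R^{U\times T}$ and computes
$$X_i=M\Pi_{i-1}X_{i-1}+\tfrac1{16}\rho^{i/2}\Gamma_i,\qquad i=1,\dots,j.\tag{3.1}$$

In step $i$, the curator first checks that every row of $\Pi_{i-1}X_{i-1}$ has squared norm at most $4TK\rho^{i-1}$. Each $v\in U$ then releases its row of $A_U\Pi_{i-1}X_{i-1}$ through Lemma 3.1, with $\sigma=\Lambda\rho^{i/2}/16$. The curator subtracts the term involving $P$ and divides by $\Lambda$. Thus $\Gamma_i$ is nearly a standard Gaussian matrix.

**Algorithm 1: Spectral refinement with vertex deletion**

1. While some vertex is unrecorded, start a *phase*. Let $U$ be the unrecorded vertices, $P=0$, and $\Lambda=2\Delta$.
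2. While $\Lambda>\lambda$, perform a *stage*:
   - (a) For $j=1,\dots,\ell-1$, make a fresh run of length $j$. Let $U_j$ consist of the $v\in U_{j-1}$ whose row in $X_j$ has squared norm at most $TK\rho^j$.
   - (b) Make a fresh run of length $\ell$. Find the adjacency matrix $A'$ of a graph in $\mathcal G_\Delta$ such that $H=(A'-P)_U/\Lambda$ has $\|H\|_q\le1$ and every row of $X_\ell-H\Pi_{\ell-1}X_{\ell-1}$ has squared norm at most $T/(128N)$.
   - (c) Set $U\leftarrow U_{\ell-1}$, $P\leftarrow P+\eta(A'-P)$, and $\Lambda\leftarrow(1-\eta/4)\Lambda$.
3. Record $(U,P)$ and return to line 1.
4. Release a largest set $S$ such that, for some recorded pair, $S\subseteq U$ and $\mathbf 1_S^\top P\mathbf 1_S\le\lambda|S|$.

The protocol stops and releases $\emptyset$ if a check fails, no $A'$ exists, $U$ becomes empty, or more than $\ell+1$ phases are needed.

**Proposition 3.2 (Privacy and rounds).** *Algorithm 1 is $\varepsilon$-LEDP on all graphs and uses $O(\log^6n)$ rounds.*

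*Proof.* A phase has at most $Q$ stages, so each user makes at most $R=(\ell+1)Q\ell^2=O(\ell^6)$ releases. Take $\varepsilon'=\varepsilon/(2R)$. By the public row check, Lemma 3.1 applies once $\Lambda\ge C\sqrt{TK\log n}/\varepsilon'$ for an absolute constant $C$. This threshold is $O(\varepsilon^{-1}\sqrt\Delta\,\ell^{9.5})$, which is below $\lambda$. An edge affects two users, and composition finishes the proof. □

**Theorem 3.3 (Released size and defect).** *On every $G\in\mathcal G_\Delta$, with probability at least $1-n^{-5}$,*
$$|S|\ge\alpha(G)/(\ell+1),\qquad e(S)\le\lambda|S|.$$

*Proof sketch.* We maintain $\|M\|_q\le1$. The runs compute a sketch of a high power of $M$, deleting the few rows that are too long to be used privately. Either these deletions reduce the norm, or the sketched product gives a nearly optimal dual certificate for $\|M\|_q$. In the second case, moving toward any graph that fits the sketch reduces the norm. Each phase therefore approximates $A$ within spectral error $\lambda$ on at least half of the remaining vertices. The full proof is in Appendix A.2.

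**Corollary 3.4.** *There is an $\varepsilon$-LEDP billboard protocol with ratio $O(\varepsilon^{-1}\sqrt\Delta\log^{11}n)$. For every $r\ge2(\ell+1)$, there is also an $\varepsilon$-LEDP protocol releasing an $(r,\vartheta)$-solution with $r\vartheta=O(\varepsilon^{-1}\sqrt\Delta\log^{11}n)$.*

*Proof.* For the first claim, apply Boppana's rule to $S$. For the second, Theorem 3.3 gives $\mathbb E|S|\ge\alpha(G)/(2\ell+2)$ and $\mathbb E\,e(S)\le2\lambda\,\mathbb E|S|$. Keep each vertex independently with probability $\theta=2(\ell+1)/r$, as in Anonymous (2027). This scales the two expectations by $\theta$ and $\theta^2$. □

## 4 LOWER BOUNDS

Fix $\varepsilon>0$. In this section and Appendix B, constants may depend on $\varepsilon$. Put
$$L=e^{2\varepsilon},\qquad d=\Delta/(8L^2),\qquad p=d/n.$$
For $\beta\in[1/d,1/2]$, let $\pi$ be the law on $\{1,-\beta\}$ with mean zero. Its variance is $\beta$. Define a distribution $\mathcal P$ on labelled graphs $\omega=(s,G)$ by
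$$\mathcal P(\omega)\ \propto\ \prod_v\pi(s_v)\prod_{uv\in E(G)}p(1-s_us_v).\tag{4.1}$$
The set $I=\{v:s_v=1\}$ is independent. Write $\omega_{-v}$ for the labelled graph with $v$ removed.

**Theorem 4.1 (The planted set stays hidden).** *There is an absolute constant $b>0$ with the following property. Let $n$ be sufficiently large, $d\ge\log^2n$, and $\Delta\le n^{1/80}$. Run an $\varepsilon$-LEDP protocol on $\mathcal P$, and suppose that either*

*(i) $\beta=b/\sqrt d$, or*

*(ii) $\beta=1/2$ and the protocol is noninteractive.*

*Then, for every vertex $v$ and every function $W=W(\tau,\omega_{-v})\in[0,1]$,*
$$|\mathbb E[s_vW]|\le d^{-9}.$$

*Proof sketch.* At any time, the posterior is (4.1) multiplied by one factor per user. We define a statistic $\psi$ that measures how strongly these factors bias individual labels. For every such posterior, the biases satisfy approximate fixed-point equations with very high probability. When the least eigenvalue of $A$ is at least $-1/(2\beta)$, these equations exclude $d^{-11}<\psi\le d^{-10}$. The statistic starts below this interval, and a single message moves it by only $O(d/n)$. It therefore cannot cross the interval. The full proof is in Appendices B.1–B.5.

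**Theorem 4.2 (Approximation lower bounds).** *For every $\varepsilon>0$ there are $c,\Delta_0>0$ such that the following hold whenever $\Delta_0\le\Delta\le n^{1/80}$.*

1. *Every $\varepsilon$-LEDP billboard protocol has ratio at least $c\sqrt\Delta$.*
2. *If an $\varepsilon$-LEDP protocol releases an $(r,\vartheta)$-solution with $r\le\Delta^8$, then $r\vartheta\ge c\sqrt\Delta$.*

*For noninteractive protocols, both bounds hold with $c\Delta$ in place of $c\sqrt\Delta$.*

*Proof sketch.* By privacy, every pair not contained in $I$ remains an edge with posterior probability $\Omega(p)$. This limits what can be selected outside $I$, and Theorem 4.1 transfers the limit to $I$. A billboard protocol therefore selects $O(n/d)$ vertices, whereas $|I|=\Theta(\beta n)$. The full proof is in Appendix B.6.

The noninteractive bounds are attained by Boppana's rule and by sampling each vertex with probability $1/r$, which gives $r\vartheta\le\Delta/2$.

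**Comparison with a trusted curator.** The following is a routine use of the exponential mechanism. Sample $S$ with probability proportional to $\exp(k|S|-\varepsilon e(S))$, where $k=1+\log(\Delta+1)$. This is $\varepsilon$-edge-private. With $m=\mathbb E|S|$, the entropy of $S$ is at most $m\log(en/m)$, and the normalizing constant is at least $e^{k\alpha}$. Since $n\le(\Delta+1)\alpha$,
$$k\alpha+\varepsilon\,\mathbb E\,e(S)\le m\big(2k+\log(\alpha/m)\big).$$
Hence $m\ge\alpha/5$ and $\mathbb E\,e(S)=O(km/\varepsilon)$. By Cauchy–Schwarz, Boppana's rule on $S$ has ratio $O(1+k/\varepsilon)$.

## 5 CONCLUSION AND FUTURE WORK

For fixed $\varepsilon$ and sufficiently large $\Delta\le n^{1/80}$, the best billboard ratio under pure local edge privacy is $\Theta(\Delta)$ without interaction. With interaction it is $\sqrt\Delta$, up to a polylogarithmic factor in $n$. We have not optimized the exponent $1/80$ or the logarithms. Our results do not determine the ratio for denser graphs, and our lower bounds do not cover approximate privacy.

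## REFERENCES

Anonymous. Distributed randomized sampling for locally private independent sets. Under review at ICLR, 2027.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

R. Boppana, M. Halldórsson, and D. Rawitz. Simple and local independent set approximation. In *SIROCCO*, 2018.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.

S. O. Chan. Approximation resistance from pairwise independent subgroups. In *STOC*, 2013.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 84, 2011.

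M. Dinitz, G. Z. Li, Q. C. Liu, and F. Zhou. Edge-private matching kernels through local decoding. arXiv:2501.00926, first version 2025.

T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. *Random Structures & Algorithms*, 2025. arXiv:2305.02263.

A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. In *TCC*, 2012.

M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *NIPS*, 2014.

J. Imola, T. Murakami, and K. Chaudhuri. Locally differentially private analysis of graph statistics. In *USENIX Security*, 2021.

P. Kamath, R. Kumar, and P. Manurangsi. Differential privacy meets fixed parameter tractability: algorithms and lower bounds. arXiv:2609.12508, 2026.

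J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

## A PROOFS FOR THE INTERACTIVE PROTOCOL

### A.1 Proof of Lemma 3.1

Rescale so that $\sigma=1$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^T$, and define
$$\mathcal K=\{z:|\langle z,x_u\rangle|\le\varepsilon'\text{ for all }u\},\qquad \tilde\varphi(z)=\varphi(z)\,e^{\operatorname{dist}(z,\mathcal K)^2/2}.$$
The gradient of $\log\tilde\varphi$ at $z$ is minus the projection of $z$ onto $\mathcal K$. A shift by $x_u$ therefore changes $\log\tilde\varphi$ by at most $\varepsilon'$. Noise with density proportional to $\tilde\varphi$ is thus private.

Write the Gaussian measure of the complement of $\mathcal K$ as $\bar\Phi(a)$, where $\bar\Phi$ is the standard normal upper tail. It is at most $2n\cdot n^{-50}\le n^{-40}$, so $a\ge1$. The Gaussian isoperimetric inequality (Borell, 1975) states that the points at distance more than $t$ from $\mathcal K$ have measure at most $\bar\Phi(a+t)$. Since $\bar\Phi(a+t)\le\bar\Phi(a)e^{-at-t^2/2}$,
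$$\int\tilde\varphi-1\le\bar\Phi(a)\int_0^\infty te^{-at}\,dt\le n^{-40}.$$
Together with $\tilde\varphi\ge\varphi$, this bounds the total variation distance. □

### A.2 Full proof of Theorem 3.3

By Lemma 3.1, we may treat every $\Gamma_i$ as exactly Gaussian, at a cost of $n^{-30}$ in probability. Given the history before a run, the columns of $X_i$ are then independent centred Gaussians with covariance
$$\Sigma_0=I,\qquad \Sigma_i=M\Pi_{i-1}\Sigma_{i-1}\Pi_{i-1}M+\rho^iI/256.$$
A $\chi^2_T$ variable lies in $[T/2,2T]$ except with probability $2e^{-T/16}$. By a union bound, the following hold in all runs with probability at least $1-n^{-6}$. Every row of every $\Gamma_i$ has squared norm at most $2T$, and
$$\tfrac T2\,w^\top\Sigma_iw\le|w^\top X_i|^2\le2T\,w^\top\Sigma_iw\tag{A.1}$$
for all $w\in\{0,\pm1\}^U$ with at most $2\Delta$ nonzero entries. We assume these events from now on.

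Fix a stage. Let $U'=U_{\ell-1}$ and $Y=\Pi_{\ell-1}M\Pi_{\ell-2}\cdots M\Pi_0$, a product with $\ell-1$ factors $M$.

**Lemma A.1 (Nested deletions).** $\|MY\|_F^2\ge\|M_{U'}\|_q^q$.

*Proof.* Let $z_0$ be a unit eigenvector of $M_{U'}$ with eigenvalue $\theta$, and put $z_i=\Pi_{\ell-i}Mz_{i-1}$. Then $z_1=\theta z_0$ and $z_\ell=(MY)^\top z_0$. For $1\le i<\ell$, the vector $z_{i-1}$ is supported on $U_{\ell-i-1}$ because the sets are nested. Hence
$$|z_i|^2=\langle Mz_i,z_{i-1}\rangle=\langle z_{i+1},z_{i-1}\rangle\le|z_{i+1}|\,|z_{i-1}|.$$
It follows that $|z_\ell|\ge|\theta|^\ell$. Sum the squares over an orthonormal eigenbasis. □

**Lemma A.2 (One stage).** *If $\|M\|_q\le1$, the stage completes, deletes at most $N/(2Q)$ vertices, and satisfies $\|(M-\eta H)_{U'}\|_q\le1-\eta/4$.*

*Proof.* By Hölder's inequality, a product of $i\le\ell$ factors $M$ and any projections has squared Frobenius norm at most $N^{1-2i/q}=N\rho^i$. Expanding the recursion gives $\operatorname{tr}\Sigma_j\le(j+1)N\rho^j$.

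By (A.1), a vertex deleted at level $j$ has $(\Sigma_j)_{vv}>K\rho^j/2$. So at most $2\ell^2N/K=N/(2Q)$ vertices are deleted in total. A surviving vertex has $(\Sigma_j)_{vv}\le2K\rho^j$, so all row checks pass. The true matrix $A$ is feasible in line 2(b), so some $A'$ is found.

Since both $A$ and $A'$ are feasible, each row of $(M-H)\Pi_{\ell-1}X_{\ell-1}$ has squared norm at most $T/(32N)$. Inequality (A.1) applies to the rows of $\Lambda(M-H)\Pi_{\ell-1}$. As $\Pi_{\ell-1}\Sigma_{\ell-1}\Pi_{\ell-1}\succeq YY^\top$, we obtain
$$\|(M-H)Y\|_F\le1/4.\tag{A.2}$$

If $\|M_{U'}\|_q\le1-2\eta$, the triangle inequality finishes the proof. Otherwise set $\eta_0=1/(8q)$. Lemma A.1 gives
$$1\ge\|MY\|_F^2\ge1-2q\eta=1-\eta_0/8.$$
The matrix $Z=MYY^\top$ has $q-1$ factors $M$, so $\|Z\|_{q/(q-1)}\le1$. Also $\langle Z,M\rangle=\|MY\|_F^2$, and $\langle Z,H\rangle=\langle MY,HY\rangle\ge1/2$ by (A.2). Duality yields $\|M+\eta_0H\|_q\ge1+3\eta_0/8$.

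For $q\ge2$, all matrices $B,D$ satisfy
$$\|B+D\|_q^2+\|B-D\|_q^2\le2\|B\|_q^2+2(q-1)\|D\|_q^2$$
(Ball et al., 1994). Therefore
$$\|M-\eta_0H\|_q^2\le2+2q\eta_0^2-(1+3\eta_0/4)=1-\eta_0/2,$$
so $\|M-\eta_0H\|_q\le1-\eta_0/4$. By convexity, $\|M-\eta H\|_q\le1-\eta/4$. Restricting to $U'$ cannot increase the norm. □

*Proof of Theorem 3.3.* A phase starts with $\|A_U\|_q\le n^{1/q}\Delta\le2\Delta$. Lemma A.2 preserves the invariant $\|(A-P)_U\|_q\le\Lambda$. Thus each phase records at least half of the unrecorded vertices, with $\|(A-P)_U\|\le\lambda$. There are at most $\ell+1$ phases.

Some recorded $U$ contains an independent set of size at least $\alpha(G)/(\ell+1)$, and this set is eligible in line 4. Every eligible set satisfies $2e(S)\le\mathbf 1_S^\top P\mathbf 1_S+\lambda|S|\le2\lambda|S|$. □

## B PROOFS FOR THE LOWER BOUNDS

We use the notation of Section 4 and the assumptions of Theorem 4.1. Other symbols are independent of Appendix A. Set $\delta=d^{-28}$, and recall that $n\ge d^{80}$.

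### B.1 Typical instances and the posterior

**Lemma B.1.** *Under $\mathcal P$, all degrees are less than $\Delta$ with probability at least $1-n^{-10}$. With probability $1-O(1/n)$, we also have $|\sum_vs_v|\le n^{2/3}$ and $\beta n/2\le|I|\le2\beta n$, and in case (i),*
$$\lambda_{\min}(A)\ge-1/(2\beta).\tag{B.1}$$

*Proof.* Given $s$, the edges are independent with odds $p(1-s_us_v)\le2p$. Since $\Delta\ge8d$, a Chernoff bound shows that a given degree reaches $\Delta$ with probability at most $e^{-3d}$.

The density of $s$ relative to $\pi^{\otimes n}$ is proportional to $\prod_{u<v}(1+p(1-s_us_v))$, and hence to $\exp(-\frac p2(\sum_vs_v)^2+O(d^2))$. Jensen's inequality bounds the normalizer from below, so this density is at most $e^{O(d^2)}$. Hoeffding's inequality now bounds $|\sum_vs_v|$. The bounds on $|I|$ follow from $\sum_vs_v=(1+\beta)|I|-\beta n$, and they give $|s|^2\le3\beta n$.

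If edges are independent with probabilities at most $2d/n$, and $d\ge\log n$, then $\|A-\mathbb EA\|\le C_0\sqrt d$ with probability at least $1-1/n$, for an absolute constant $C_0$ (Lei and Rinaldo, 2015, Theorem 5.2). Here $\mathbb E[A\mid s]$ is within spectral distance $1$ of $p(\mathbf 1\mathbf 1^\top-ss^\top)$. So $\lambda_{\min}(A)\ge-C_0\sqrt d-3\beta d-1$, which gives (B.1) for small $b$. □

Let $\mathcal P'$ be $\mathcal P$ conditioned on $G\in\mathcal G_\Delta$. The two laws are within total variation distance $n^{-10}$. We work under $\mathcal P'$ until Appendix B.6.

For a transcript prefix, let $F(G)$ be its probability on $G$ divided by its probability on the empty graph. Then $F(G)=\prod_vg_v(a_v)$ for functions with $g_v(\emptyset)=1$, and changing one edge changes $F$ by a factor of at most $e^\varepsilon$. Let $\operatorname{star}(v,a)$ be the graph joining $v$ to each vertex of $a$. Define
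$$f_v(a)=\frac{F(\operatorname{star}(v,a))}{\prod_{z\in a}F(\operatorname{star}(v,\{z\}))^{1/2}}\quad\text{if }|a|\le\Delta,\qquad f_v(a)=0\quad\text{otherwise}.\tag{B.2}$$
Substituting the product form shows that $\prod_vf_v(a_v)=F(G)$ on $\mathcal G_\Delta$. The posterior is therefore
$$\mu_f(\omega)\ \propto\ \mathcal P(\omega)\prod_vf_v(a_v).$$

Call a family $f$ *admissible* if $f_v(a)$ is positive exactly when $|a|\le\Delta$, and
$$L^{-1}\le f_v(a\cup\{z\})/f_v(a)\le L\qquad\text{whenever }|a|<\Delta.$$
The family (B.2) is admissible. Appendices B.2 and B.3 apply to any admissible family. All configurations there lie in the support of $\mu_f$.

### B.2 Biases and their concentration

For $z\ne v$ and $t\in[-1,1]$, define
$$y_{z\to v}=\frac{f_z(a_z\cup\{v\})}{f_z(a_z\setminus\{v\})}\in[0,L],\qquad x_{z\to v}(t)=p\,y_{z\to v}(1-ts_z)\in[0,2Lp].$$
For $B\subseteq V\setminus\{v\}$ with $|B|\le3$, let
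$$Z_v^B(t)=\sum_{a\subseteq V\setminus(B\cup\{v\})}f_v(a\cup B)\prod_{z\in a}x_{z\to v}(t),\qquad m_v^B=\frac{\sum_t\pi(t)\,t\,Z_v^B(t)}{\sum_t\pi(t)Z_v^B(t)}.$$
These quantities depend only on $\omega_{-v}$. Given $\omega_{-v}$, the probability that $(s_v,a_v)=(t,a)$ is proportional to
$$\pi(t)f_v(a)\prod_{z\in a}x_{z\to v}(t).\tag{B.3}$$
In particular, $m_v^\emptyset=\mathbb E[s_v\mid\omega_{-v}]$. We call $m_{v\to w}=m_v^{\{w\}}$ a *bias*. Applying (B.3) at $z$ gives the exact identity
$$\mathbb E\big[\mathbf 1\{z\notin a_v\}\,y_{z\to v}(s_z-m_{z\to v})\mid\omega_{-z}\big]=0.\tag{B.4}$$

Let $R_v^B(z,t)$ be the derivative of $\log Z_v^B(t)$ with respect to $x_{z\to v}(t)$. Admissibility gives $0\le R_v^B\le L$. For $|B|\le2$, it equals $Z_v^{B\cup\{z\}}(t)/Z_v^B(t)$ if $z\notin B$, and it is zero if $z\in B$.

Thus, for each fixed $t$, the weights $f_v(a)\prod_{z\in a}x_{z\to v}(t)$ put any given $z$ in $a$ with probability at most $2L^2p$. By Markov's inequality, $|a|=\Delta$ has probability at most $1/4$. Summing over the sets with $z\notin a$ and $|a|<\Delta$ gives
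$$R_v^\emptyset(z,t)\ge1/(2L).\tag{B.5}$$

Call $\omega,\omega'$ *adjacent at $u$* if $\omega_{-u}=\omega'_{-u}$, and put $D=\{u\}\cup a_u\cup a'_u$. Only the variables $x_{z\to v}$ with $z\in D$ can differ between them. Hence:

> (S) Between adjacent configurations, every $\log Z_v^B(t)$, every bias, and every $R_v^B(z,t)$ with $|B|\le2$ changes by $O(d^2/n)$.

A vertex is *far* if it lies outside $D$ and has no neighbour in $D$. All but $O(d^2)$ vertices are far. A family of functions $(\xi_z)_{z\in V}$ is *$K$-stable* if $|\xi_z|\le K$ and, for all adjacent configurations and all far $z$, we have $|\xi_z(\omega)-\xi_z(\omega')|\le K/n$. Write $\bar\xi_z=\mathbb E[\xi_z\mid\omega_{-z}]$.

**Lemma B.2.** *If $\xi$ is $K$-stable with $K=O(d^5)$, then $|\sum_z(\xi_z-\bar\xi_z)|\le\delta/p$ except with $\mu_f$-probability $\exp(-\Omega(n^{1/8}))$.*

*Proof.* Let $X=\sum_z(\xi_z-\bar\xi_z)$, and let $\omega,\omega'$ be adjacent at $u$. For $z\ne u$, the two conditional laws of $(s_z,a_z)$ have equal weights on the event $a_z\cap D=\emptyset$. Each gives this event probability $1-O(d^2/n)$. We can therefore couple them to agree and avoid $D$, except with probability $O(d^2/n)$.

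When the coupling succeeds, the resampled configurations are adjacent at $u$ and $z$ is far. So $\bar\xi_z$ changes by $O(Kd^2/n)$, while $\bar\xi_u$ does not change. Hence $|X(\omega)-X(\omega')|=O(Kd^2)$.

We now follow Chatterjee (2007). Obtain $\omega^z$ from $\omega$ by resampling $(s_z,a_z)$. The pair is exchangeable, so
$$\mathbb E[Xe^{\theta X}]=\tfrac12\sum_z\mathbb E\big[(\xi_z(\omega)-\xi_z(\omega^z))(e^{\theta X(\omega)}-e^{\theta X(\omega^z)})\big].$$
Since $|e^x-e^y|\le|x-y|(e^x+e^y)/2$, the right side has absolute value $O(nK^2d^2|\theta|)\,\mathbb Ee^{\theta X}$. Integrating gives $\mathbb Ee^{\theta X}\le\exp(O(nK^2d^2\theta^2))$. The resulting tail bound at $\delta/p=nd^{-29}$ is $2\exp(-\Omega(n/d^{70}))$. □

Put $U_v=\sum_{z\in a_v}m_{z\to v}$. We apply Lemma B.2 to the following families, each of which is $O(d^5)$-stable by (S).

1. For each $v$, the family $\xi_z=\mathbf 1\{z\notin a_v\}y_{z\to v}(s_z-m_{z\to v})c_z$, with $\xi_v=0$. Here either $c_z=R_v^B(z,t)$, with $|B|\le2$ and $t$ a multiple of $1/n$, or $c_z=R_v^{\{w\}}(z,0)\,m_{z\to v}$ for some $w$.
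2. The family $\xi_v=\sum_{w\in a_v}(U_w+m_{v\to w})\big(m_{v\to w}+\beta(U_v-m_{w\to v})\big)$.
3. The family $\xi_v=\sum_{z\in a_v}|m_{z\to v}|$.

Let $\mathcal E_f$ be the event that the conclusion of Lemma B.2 holds for all these families. There are polynomially many, so $\mathcal E_f$ fails with probability $\exp(-\Omega(n^{1/8}))$, uniformly in $f$.

In the first kind of family, resampling $z$ changes $c_z$ by $O(d^2/n)$. So (B.4) gives $\bar\xi_z=O(d^2/n)$. Restoring the at most $\Delta$ terms with $z\in a_v$, we obtain on $\mathcal E_f$ that
$$p\sum_zy_{z\to v}(s_z-m_{z\to v})c_z=O(\delta).\tag{B.6}$$
This extends to all $t\in[-1,1]$, because $R_v^B(z,t)$ is $O(d)$-Lipschitz in $t$. The derivative of $\log Z_v^B(t)$ in $t$ is $-p\sum_zy_{z\to v}s_zR_v^B(z,t)$. Hence, for $|B|\le2$,
$$\log\frac{Z_v^B(t)}{Z_v^B(0)}=-\int_0^tp\sum_zy_{z\to v}\,m_{z\to v}\,R_v^B(z,t')\,dt'+O(\delta).\tag{B.7}$$

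Define
$$h_v=p\sum_zy_{z\to v}|m_{z\to v}|,\qquad \psi=\max_v\frac1n\sum_{z\ne v}|m_{z\to v}|.$$
The right side of (B.7) is $O(h_v+\delta)$. Since $\pi$ has mean zero and $|m_v^B|\le1$, on $\mathcal E_f$ we have
$$|m_v^\emptyset|,\ |m_{v\to w}|=O(h_v+\delta),\qquad h_v\le Ld\psi.\tag{B.8}$$

### B.3 A forbidden interval

**Lemma B.3.** *Suppose $\mathcal E_f$ and (B.1) hold. If $\psi\le d^{-10}$, then $\psi\le d^{-11}$.*

*Proof.* Let $m_*=\max_{z\ne v}|m_{z\to v}|$ and $\zeta=dm_*+\delta$. By (B.8), $m_*=O(d^{-9})$, so $\zeta=O(d^{-8})$.

*Step 1: linearization.* By (B.7), $Z_v^B(t)=(1+O(\zeta))Z_v^B(0)$ for $|B|\le2$. Thus $R_v^{\{w\}}(z,t)=(1+O(\zeta))R_v^{\{w\}}(z,0)$. Put
$$H_{vw}=p\sum_zy_{z\to v}R_v^{\{w\}}(z,0)\,m_{z\to v}=O(\zeta).$$
For $B=\{w\}$, the right side of (B.7) is $-tH_{vw}+O(\zeta^2+\delta)$. Since $\pi$ has mean zero and variance $\beta$,
$$m_{v\to w}=-\beta H_{vw}+O(\zeta^2+\delta).\tag{B.9}$$

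Let $q_v(B)=\Pr(B\subseteq a_v\mid\omega_{-v})$. By (B.3),
$$q_v(B)=\frac{\sum_t\pi(t)Z_v^B(t)\prod_{z\in B}x_{z\to v}(t)}{\sum_t\pi(t)Z_v^\emptyset(t)}.$$
With $\gamma_{vw}=p\,y_{w\to v}R_v^\emptyset(w,0)=O(p)$, this gives
$$q_v(w)=\gamma_{vw}(1+O(\zeta)),$$
$$q_v(w,z)=\gamma_{vw}\,p\,y_{z\to v}R_v^{\{w\}}(z,0)\big(1+\beta s_ws_z+O(\zeta)\big).$$
Multiply the second formula by $m_{z\to v}$ and sum over $z\ne w$. In the term containing $s_z$, (B.6) lets us replace $s_z$ by $m_{z\to v}$, so that term is $\gamma_{vw}\,O(dm_*^2+\delta)$. The whole sum is therefore $\gamma_{vw}(H_{vw}+O(\zeta^2+\delta))$. Combining this with (B.9),
$$q_v(w)\,m_{v\to w}+\beta\sum_{z\ne w}q_v(w,z)\,m_{z\to v}=O\big(p(\zeta^2+\delta)\big).\tag{B.10}$$

*Step 2: the biases on edges are small.* Consider the second family. When computing $\bar\xi_v$, we may hold all biases at their current values, at a cost of $O(d^5/n)$ by (S). For $w\in a_v$, the first factor is then
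$$2m_{v\to w}+\sum_{z\in a_w\setminus\{v\}}m_{z\to w}.$$
This is $O(dm_*)$ and does not depend on $(s_v,a_v)$. The conditional expectation of $\mathbf 1\{w\in a_v\}$ times the second factor is the left side of (B.10). Summing over $w$ gives $\bar\xi_v=O(\kappa)$, where $\kappa=d^4m_*^3+\delta$. On $\mathcal E_f$, it follows that $\sum_v\xi_v=O(n\kappa)$.

Now expand $\sum_v\xi_v$ over ordered adjacent pairs $(v,w)$. The sums of $\beta U_vm_{v\to w}$ and $-\beta U_wm_{w\to v}$ cancel, leaving
$$\sum_v\xi_v=|U|^2+\beta\,U^\top AU+\sum_{(v,w)}m_{v\to w}^2-\beta\sum_{(v,w)}m_{v\to w}m_{w\to v}.$$
The first two terms have a nonnegative sum by (B.1). Since $\beta\le1/2$, we conclude that $\sum_{(v,w)}m_{v\to w}^2=O(n\kappa)$.

*Step 3: all biases are small.* For the third family, Cauchy–Schwarz now gives $\sum_v\xi_v=O(n\sqrt{d\kappa})$. By (S), (B.5) and the formula for $q_v(z)$, we have $\bar\xi_v\ge h_v/(4L)-O(\delta)$. So the average of $h_v$ is $O(\sqrt{d\kappa})$. Using (B.8), for every $w$,
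$$h_w\le Lp\sum_v|m_{v\to w}|=O(d\sqrt{d\kappa}).$$
A second use of (B.8) gives
$$m_*^2=O(d^3\kappa)=O(d^7m_*^3+d^3\delta).$$
Since $d^7m_*=O(d^{-2})$, the cubic term can be absorbed into the left side. Thus $\psi\le m_*=O(d^{-12.5})$. □

### B.4 Proof of Theorem 4.1(i)

Let $F_i$ and $\psi_i$ be the values of $F$ and $\psi$ after $i$ messages. We use the family (B.2) and evaluate $\psi_i$ at the true instance.

**The start.** Initially $f_v(a)=\mathbf 1\{|a|\le\Delta\}$. On the events of Lemma B.1, every $y_{z\to v}$ equals $1$. The Chernoff bound used in that lemma gives
$$Z_v^{\{w\}}(t)=(1-O(e^{-3d}))\prod_{z\ne v,w}(1+p(1-ts_z)).$$
Its logarithm is $d+O(dn^{-1/3}+e^{-3d})$ for every $t$. Hence $\psi_0\le d^{-11}$.

**One message.** Public coins do not change $F$. A message from $u$ multiplies $F$ by some $g(a_u)$, where $g(\emptyset)=1$ and $g(\{v\})\in[L^{-1},L]$. For $v\ne u$, it multiplies $f_v(a)$ by $g(\{v\})^{1/2}$ if $u\in a$, and leaves it unchanged otherwise. So $y_{z\to v}$ is unchanged when $z,v\ne u$.

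For $v\ne u$, the effect on $Z_v^{\{w\}}$ is therefore a constant factor if $w=u$. Otherwise it is equivalent to changing the single variable $x_{u\to v}$ by $O(p)$. Thus $m_{v\to w}$ changes by $O(p)$ for all $v\ne u$, and $\psi$ changes by $O(p+1/n)=O(d/n)$.

**Checkpoints.** The number of messages is unbounded, so we apply Lemma B.3 only at selected times. Let $T_0=0$. Let $T_{j+1}$ be the first later time at which the protocol halts or, for some star $H$ with at most $\Delta$ edges, $\log F(H)$ differs from its value at $T_j$ by more than $n^{-2}$. These times are determined by the transcript. Let $T_J$ be the halting time.

From $T_j$ until just before $T_{j+1}$, every $\log f_v(a)$ with $|a|\le\Delta$ moves by $O(d/n^2)$. Every $\log Z_v^B(t)$ then moves by $O(d^2/n^2)$. Adding the last message gives
$$|\psi_{T_{j+1}}-\psi_{T_j}|=O(d/n).\tag{B.11}$$

We next bound $\mathbb EJ$. Fix the input $G$. For any graph $G'$, the ratio $X_i=F_i(G')/F_i(G)$ is a martingale with values in $[e^{-\varepsilon n^2},e^{\varepsilon n^2}]$. With $\phi(x)=e^x-1-x$, optional stopping gives
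$$\mathbb E\sum_{j<J}\phi\big(\log(X_{T_{j+1}}/X_{T_j})\big)=-\mathbb E\log X_{T_J}\le\varepsilon n^2.$$
Since $\phi(x)\ge\min\{x^2,1\}/4$, the expected number of $j$ at which $\log X$ moves by more than $n^{-2}/2$ is $O(n^6)$.

For a star $H$, let $G_H$ be $G$ with all edges touching the vertices of $H$ removed. The product form gives $F(H)=F(G_H\cup H)/F(G_H)$. So each checkpoint triggered by $H$ produces such a move for $G'=G_H$ or $G'=G_H\cup H$. There are at most $n^{\Delta+1}$ stars, and hence $\mathbb EJ=O(n^{\Delta+7})$.

**Conclusion.** Given the transcript at a checkpoint, the instance has law $\mu_f$. The probability that $\mathcal E_f$ fails at some checkpoint is therefore at most
$$(1+\mathbb EJ)\exp(-\Omega(n^{1/8}))\le1/n.$$
Suppose that it never fails and that the events of Lemma B.1 hold. By (B.11) and Lemma B.3, induction gives $\psi_{T_j}\le d^{-11}$ for all $j$. At the halting time, (B.8) yields
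$$|\mathbb E[s_v\mid\tau,\omega_{-v}]|=O(d^{-10}).$$
This holds with probability $1-O(1/n)$. Hence $|\mathbb E[s_vW]|=O(d^{-10})$ under $\mathcal P'$, and also under $\mathcal P$. □

### B.5 Proof of Theorem 4.1(ii)

Condition on any public coins. In place of (B.2), let $f_z(a)$ be the probability of user $z$'s message on input $a$, set to zero when $|a|>\Delta$. This family is admissible, and $\mu_f$ is the posterior.

Fix $v$, and assume the events of Lemma B.1. Let $Z_v^\circ(t)$ be the value of $Z_v^\emptyset(t)$ when only $v$ has spoken. At that time every $y_{z\to v}$ equals $1$. The biases $m_{z\to v}$ do not involve $f_v$, so they still have their initial values. The bound on $\psi_0$ in Appendix B.4 did not use (B.1), so $h_v=O(d^{-10})$. By (B.7), except with probability $O(1/n)$,
$$Z_v^\circ(t)=(1+O(d^{-10}))\,Z_v^\circ(0).$$

Now condition on $\omega$ and on $v$'s message. For $z\notin a_v$, the final values $y_{z\to v}$ are independent bounded likelihood ratios with mean $1$. Replace their initial values by their final values, one at a time. Since $Z_v^\emptyset(t)$ is affine in each variable, every replacement multiplies it by a factor $1+O(p)$ with conditional mean $1$. The product of these factors has mean $1$ and variance $O(d^2/n)$. The at most $\Delta$ neighbours of $v$ contribute a further factor $1+O(d^2/n)$.

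By Chebyshev's inequality, $Z_v^\emptyset(t)=(1+O(d^{-10}))Z_v^\circ(0)$ for both $t\in\{1,-\beta\}$, except with probability $O(d^{22}/n)$. On this event $|m_v^\emptyset|=O(d^{-10})$, and we conclude as before. □

### B.6 Proof of Theorem 4.2

Choose $\beta$ as in the relevant case of Theorem 4.1. It suffices to prove $r=\Omega(\beta d)$ in part 1 and $r\vartheta=\Omega(\beta d)$ in part 2.

Partition the vertices into blocks whose sizes lie between $\Delta^{80}$ and $2\Delta^{80}$. Draw each block independently from $\mathcal P'$, with no edges between blocks. By Lemma B.1, the expected independence number is at least a $\beta/3$ fraction of the vertices.

Fix one block, and let $n$ now denote its size. The curator can draw, publish and simulate all the other blocks. This gives an $\varepsilon$-LEDP protocol on the fixed block, which is noninteractive if the original was. For large $\Delta_0$, Theorem 4.1 applies to it. We analyze this protocol under $\mathcal P$. Returning to $\mathcal P'$ changes expected sizes and defect counts by at most $n^{-8}$.

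Theorem 4.1 gives, for every $W(\tau,\omega_{-v})\in[0,1]$,
$$\mathbb E[W\mathbf 1\{v\in I\}]\le\beta\,\mathbb E[W\mathbf 1\{v\notin I\}]+d^{-9}.\tag{B.12}$$
Also, given $\tau$, $s$ and the states of all other pairs, a pair not contained in $I$ is an edge with odds at least $\frac34e^{-\varepsilon}p$. Its conditional probability is thus at least $c_1p$, for a constant $c_1>0$.

**Billboard protocols.** Let $Y_v=Y_v(\tau)$ be the set of $u\ne v$ such that $v$ declines to join on every neighbour set $a\ni u$ with $|a|\le\Delta$. Almost surely, every pair satisfies $u\in Y_v$ or $v\in Y_u$. Otherwise, the two accepting neighbour sets define a union of two stars in $\mathcal G_\Delta$ on which both ends of the edge $uv$ join. This contradicts validity, because under pure privacy all inputs have the same null sets of transcripts.

On an input in $\mathcal G_\Delta$, vertex $v$ can join only if $a_v\cap Y_v=\emptyset$. Given $(\tau,s)$, the latter event has probability at most
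$$W_v=\exp(-c_1p\,|Y_v\setminus I|).$$
Among any $j$ vertices outside $I$, one has $|Y_v\setminus I|\ge(j-1)/2$. Hence
$$\sum_{v\notin I}W_v\le\sum_{j\ge1}e^{-c_1p(j-1)/2}=O(1/p).$$
Since $W_v$ depends only on $\tau$ and the other labels, (B.12) gives $\mathbb E\sum_{v\in I}W_v=O(1/p)+nd^{-9}$. So the block contributes $O(n/d)$ selected vertices in expectation. Summing over blocks gives $r=\Omega(\beta d)$.

**Released sets.** Within the block, let $x=\mathbb E|S|/n$ and $x'=\mathbb E|S\setminus I|/n$. Applying (B.12) to $W=\mathbf 1\{v\in S\}$ gives $x\le2x'+d^{-9}$. By Jensen's inequality,
$$\frac{\mathbb E\,e(S)}n\ge\frac{c_1p}{n}\,\mathbb E\binom{|S\setminus I|}2\ge\frac{c_1d}2\Big(x'^2-\frac1n\Big)\ge c_2\,d\,x^2-O(d^{-17}),$$
where $c_2>0$ is a constant. Averaging over blocks and using convexity, the same inequality holds for the whole graph.

For the whole graph, the approximation guarantee gives $x\ge\beta/(3r)$. As $r\le\Delta^8$ and $\beta^2d=\Omega(1)$, we have $dx^2=\Omega(d^{-16})$, which dominates the error term. The defect guarantee then gives $\vartheta x\ge c_2dx^2/2$. Therefore $r\vartheta=\Omega(\beta d)$. □
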